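# CMA-ES Can Converge to Non-Stationary Points, With or Without Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we show that the covariance matrix adaptation evolution strategy (CMA-ES) can converge to a point where the gradient does not vanish. We treat the non-elitist algorithm with weighted recombination, both evolution paths, and rank-one and rank-μ updates, without path stalling or restarts. For the default parameters in any dimension $n\ge2$, any initialization, and any $\eta>0$, we construct a coercive $C^1$ function with a single stationary point on which this happens with probability at least $1-\eta$. The result extends to a class of updates that are unbiased under random selection, provided an explicit condition makes the steps grow on linear functions. Failure with positive probability already occurs on $C^1$-small perturbations of a convex quadratic.

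The mechanism is a collapse of the covariance matrix, which is also caused by the ties of an extreme barrier. Under a mild condition on the weights, the sufficient decrease modification of CMA-ES for black-box constraints, started at a vertex of a suitable linear program, remains there with high probability.

**Keywords:** Evolution strategies, covariance matrix adaptation, global convergence, premature convergence, extreme barrier function, random selection.

## 1 Introduction

We are interested in the behavior of evolution strategies (ES's) on the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in\Omega\subset\mathbb R^n,\qquad n\ge2,\tag{1}$$

where possibly $\Omega=\mathbb R^n$. The reference method in this class is CMA-ES [11, 12, 13], which learns a Gaussian sampling distribution from the ranking of its samples.

Diouane, Gratton, and Vicente [3, 4] added a sufficient decrease condition to ES's in order to obtain stationary limit points from arbitrary starting points. Their work leaves two questions open. The first is whether the unmodified CMA-ES can really converge to a non-stationary point. The second is whether CMA-ES generates the dense set of limit directions that their theorems assume.

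The known theory suggests good behavior. Linear convergence has been established for step-size adaptive ES's on smooth scaling-invariant functions, under conditions on the parameters [19], and near nondegenerate minimizers [7]. It has also been proved for CMA-ES on ellipsoidal functions [6]. A recent analysis of a related method assumes that the covariance matrix is well conditioned often enough [16]. The published negative results known to us concern other methods or other types of failure. They include the Nelder–Mead method [17], probabilistic direct search [15], the isotropic (1+1)-ES at ridges and discontinuities [9], and convergence to local rather than global minimizers [18].

Our starting point is a detail of [4]. The extreme barrier assigns the value $+\infty$ to infeasible points, and the resulting ties are broken arbitrarily. When all offspring are infeasible, selection is therefore random. CMA-ES is designed to be unbiased in this situation [11], and we show that this property makes its covariance matrix collapse onto a line. As a result, the density assumption can fail on a linear program, together with the conclusion drawn from it (Theorem 3.1).

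Our main result (Theorem 4.1) is that the same collapse can be sustained forever by a continuously differentiable function with only one stationary point, without ties or constraints. With probability as close to one as desired, CMA-ES then converges to a non-stationary point. This holds for the default parameters in every dimension, and decreasing the covariance learning rates does not prevent it. The function depends on the parameters, on the law of the initial state, and on the prescribed probability.

Some ingredients have antecedents. Beyer and Deb [1] argued that the variance of an ES should increase on flat landscapes. The collapse onto a line is related to Furstenberg's theory of random matrix products [5], although we give a direct proof. Step-size growth on linear functions was analyzed in [2], and our return time estimate uses the method of Hajek [10].

Section 2 describes the algorithm, and Section 3 analyzes random selection and the extreme barrier. The counterexample is built in Section 4, first as a Lipschitz function and then as a $C^1$ one. The default parameters are checked in Section 5, and Section 6 concludes. Norms are Euclidean, $[x]_j$ is the $j$-th component of $x$, and $e_j$ is the $j$-th coordinate vector.

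## 2 A class of unbiased evolution strategies

We use the formulation of CMA-ES studied in [8]. As there, we omit the indicator $h_\sigma$ with which implementations stall the rank-one path. Let $\chi_n$ be the expected norm of a standard Gaussian vector in $\mathbb R^n$.

**Algorithm 2.1 CMA-ES**

**Initialization:** Choose integers $\lambda\ge2$ and $1\le\mu\le\lambda$, and weights $\omega_1\ge\dots\ge\omega_\mu>0$ of sum one. Set $\mu_w=1/\sum\omega_i^2$. Choose $c_\sigma,c_c\in(0,1]$, $d_\sigma>0$, $c_1>0$, and $c_\mu\ge0$, with $c_1+c_\mu<1$. Choose $x_0,p_0\in\mathbb R^n$, $\sigma_0>0$, and $C_0\succ0$. Set $q_0=0$.

**For $k=0,1,\dots$:**

1. **Offspring Generation:** Draw independent standard Gaussian vectors $z_k^1,\dots,z_k^\lambda$. With $S_k=C_k^{1/2}$, set $y_k^i=x_k+\sigma_kS_kz_k^i$.

2. **Selection:** Let $Z_k=(\tilde z_k^1,\dots,\tilde z_k^\lambda)$ list the $z_k^i$ by increasing $f(y_k^i)$, with ties broken by index. Set $\zeta_k=\sqrt{\mu_w}\sum_{i\le\mu}\omega_i\tilde z_k^i$ and $x_{k+1}=x_k+\sigma_kS_k\zeta_k/\sqrt{\mu_w}$.

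3. **Updates:** Set
$$p_{k+1}=(1-c_\sigma)p_k+\sqrt{c_\sigma(2-c_\sigma)}\,\zeta_k,\qquad \sigma_{k+1}=\sigma_k\exp\Big(\frac{c_\sigma}{d_\sigma}\Big(\frac{\|p_{k+1}\|}{\chi_n}-1\Big)\Big),$$
$$q_{k+1}=(1-c_c)q_k+\sqrt{c_c(2-c_c)}\,S_k\zeta_k,\qquad C_{k+1}=S_kK(Z_k)S_k^\top+c_1q_{k+1}q_{k+1}^\top .$$

The standard choice of $K$ is

$$K(Z)=(1-c_1-c_\mu)I+c_\mu\sum_{i\le\mu}\omega_i\tilde z^i(\tilde z^i)^\top.\tag{2}$$

We need only the following properties of it, which are assumed throughout.

**Assumption 2.1** *The map $K$ is locally Lipschitz where no $\tilde z^i$ vanishes, and $K(OZ)=OK(Z)O^\top$ for orthogonal $O$. For some $\kappa>0$, one has $\kappa I\preceq K(Z)\preceq I+\sum_{i\le\lambda}\tilde z^i(\tilde z^i)^\top$. The update is unbiased: $\mathbb EK(Z)=(1-c_1)I$ when $Z$ is standard Gaussian.*

The next condition makes the steps grow on linear functions. It is assumed in Section 4 and verified for the default parameters in Section 5.

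**Assumption 2.2** *If $Z$ is a standard Gaussian sample ordered by its first components, and $\bar\zeta=\mathbb E[\zeta]_1$, then*

$$\Gamma=\frac{c_\sigma}{d_\sigma}\left(\sqrt{\frac{n-2+(2-c_\sigma)\bar\zeta^2/c_\sigma}{n}}-1\right)+\frac12\,\mathbb E\log K_{11}(Z)>0.$$

A *run* is a sequence of states $(x,\sigma,C,p,q)$ obeying these updates, with two freedoms. The ranking may be any function of the present and past samples, and $S_k$ may be any matrix determined by the past with $S_kS_k^\top=C_k$. A run may start at any state with $c_1qq^\top\preceq C$, an inequality that the updates preserve.

The variables $N_k=1+\|Z_k\|$ do not depend on the ranking and are i.i.d. A prime marks the next state. The letter $c$ denotes positive constants that, unless stated otherwise, depend only on the parameters of the algorithm.

We observe a run through its first coordinate. Define

$$t=[x]_1,\quad s=\sigma\sqrt{C_{11}},\quad u=\frac{S^\top e_1}{\sqrt{C_{11}}},\quad b=\frac{Ce_1}{C_{11}},\quad D_{(j)}^2=\min_{\beta\in\mathbb R}\frac{(e_j-\beta e_1)^\top C(e_j-\beta e_1)}{C_{11}},$$

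and $D^2=\sum_{j\ge2}D_{(j)}^2=\operatorname{tr}(C/C_{11}-bb^\top)$. Thus $D$ measures the thickness of the distribution around the line of direction $b$. Since $S(I-uu^\top)S^\top=C-C_{11}bb^\top$,

$$y^i=x+s\,(b\,u^\top z^i+r^i),\qquad \|r^i\|\le DN,\qquad t^i:=[y^i]_1=t+s\,u^\top z^i.\tag{3}$$

The updates give $\kappa C\preceq C'\preceq cN^2C$ and

$$s'\ge s/c,\qquad |t'-t|\le sN,\qquad \|p'\|\le(1-c_\sigma)\|p\|+N,\qquad D'+\|b'-b\|\le cND.\tag{4}$$

For the last bound, apply the Cauchy–Schwarz inequality to $[b'-b]_j=v^\top C'e_1/C'_{11}$, where $v=e_j-[b]_je_1$.

When $S=C^{1/2}$, the inequality $\|M_1^{1/2}-M_2^{1/2}\|\le\|M_1-M_2\|^{1/2}$, applied to $C/C_{11}$ and $bb^\top$, gives $\|u-b/\|b\|\|\le D$. Algorithm 2.1 therefore also satisfies

$$\|u'-u\|\le cND.\tag{5}$$

Two elementary lemmas will be used repeatedly.

**Lemma 2.1** *Let $\{X_j\}$ be adapted, and let $Y_j\ge|X_{j+1}-X_j|$. Suppose that, before a stopping time $T$, the increments have conditional mean at most $-\gamma<0$ and the $Y_j$ have conditional second moment at most $M$. For each $\eta>0$ there is $A=A(\eta,\gamma,M)$ such that $\sum_{j<T}e^{X_j-X_0+Y_j}\le A$ with probability at least $1-\eta$.*

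**Proof.** Apply Doob's inequality on dyadic blocks to the martingale part of $X_j$, and Chebyshev's inequality to each $Y_j$. Both quantities stay below $R+\gamma j/4$ for all $j<T$, with a probability that tends to one uniformly as $R\to\infty$. The sum is then bounded by a geometric series. ■

**Lemma 2.2** *Given $B,\xi>0$, there are $m$ and $\xi',\pi_0>0$ with the following property. If $\|p_0\|\le B$ and $|t^*-t_0|\le Bs_0$, then every run satisfies, with probability at least $\pi_0$,*

$$|t_m-t^*|\le s_m,\qquad \xi's_0\le s_m\le\xi s_0,\qquad\|p_m\|\le1,$$

*and has $N_0,\dots,N_{m-1}$ bounded by a constant depending on $B$.*

**Proof.** Require all samples of the first iteration to lie within $\epsilon$ of $u_0(t^*-t_0)/s_0$, and those of the next $m-1$ iterations to lie within $\epsilon$ of zero. This event does not depend on the ranking.

In the limit $\epsilon\to0$, we have $t_k=t^*$ for $k\ge1$, and both paths decay geometrically. The upper bound on $K$ then shows that $C_{11}$ grows by at most a factor depending on $B$, while $\sigma_k$ decays geometrically. Fix $m$ so that these bounds give $s_m\le\xi s_0/2$ and $\|p_m\|\le1/2$. Take $\xi'=c^{-m}$ from (4), and then take $\epsilon$ small. ■

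## 3 Random selection and the extreme barrier

Selection is *random* when $Z_k$ is standard Gaussian given the past. It is *nearly random* when the conditional law of $Z_k$ is within $\epsilon_0$ of the standard Gaussian law in the 1-Wasserstein distance. The constant $\epsilon_0$ is fixed by the next lemma.

**Lemma 3.1** *There are $\epsilon_0,\gamma_0>0$ and functions $V^1,\dots,V^n$ of the state such that*

$$-c\le V^1-\log s\le c(1+\|p\|),\qquad |V^j-\log D_{(j)}|\le c\quad(j\ge2).$$

*Their increments are at most $cN$ in absolute value. Under nearly random selection, the increments have conditional mean at most $-\gamma_0$.*

**Proof.** *The step size.* Under random selection, define

$$G(p)=\frac{c_\sigma}{d_\sigma}\sum_{k\ge1}\Big(\frac{\mathbb E[\,\|p_k\|\mid p_0=p\,]}{\chi_n}-1\Big).$$

Here $p_k$ is Gaussian with mean $(1-c_\sigma)^kp$ and covariance $(1-(1-c_\sigma)^{2k})I$. Hence $G$ is Lipschitz and bounded below. The increment of $\log\sigma+G(p)$ is a Lipschitz function of $\zeta$, uniformly in $p$, with Gaussian mean zero.

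*The variance of a linear form.* For $v\neq0$, let $u_v=S^\top v/\|S^\top v\|$ and $\pi_v=v^\top q/\sqrt{v^\top Cv}$. Then $|\pi_v|\le c_1^{-1/2}$. With $\hat\pi=(1-c_c)\pi_v+\sqrt{c_c(2-c_c)}\,u_v^\top\zeta$, we have

$$\rho_v:=\frac{v^\top C'v}{v^\top Cv}=u_v^\top K(Z)u_v+c_1\hat\pi^2,\qquad \pi_v'=\hat\pi/\sqrt{\rho_v}.$$

Under random selection, rotation invariance shows that the law of $(\rho_v,\pi'_v)$ depends only on $\pi_v$. So $\pi_v$ is a Feller chain on a compact interval, and it is the same chain for all $v$.

This chain satisfies Doeblin's condition. To see this, take $u_v=e_1$. Fix the part of $Z$ orthogonal to the Gaussian variable $[\zeta]_1$ in a compact set of positive probability on which all second components are at least one. As $[\zeta]_1$ crosses a large fixed interval, $\pi'_v$ varies with a uniform Lipschitz constant and covers a fixed neighborhood of zero. Its law therefore dominates a fixed multiple of Lebesgue measure there.

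Let $-\gamma$ be the stationary mean of $\log\rho_v$. The series $g(\pi)=\sum_{k\ge0}(\mathbb E_\pi\log\rho_{v,k}+\gamma)$ converges uniformly to a continuous function. Under random selection, the increments of

$$\Lambda(v)=\log v^\top Cv+g(\pi_v)$$

have conditional mean exactly $-\gamma$.

Unbiasedness implies that $v^\top Cv+a(v^\top q)^2$ is a martingale for $a=c_1(1-c_c)^2/(c_c(2-c_c))$. Its ratio over one step is $\rho_v(1+a\pi_v'^2)/(1+a\pi_v^2)$, which has mean one and is not constant. Taking logarithms and integrating against the stationary law gives $\gamma>0$.

The increment of $\Lambda(v)$ is bounded by $cN$. It is continuous in $(\pi_v,u_v,Z)$ off a closed null set of $Z$, and $(\pi_v,u_v)$ ranges over a compact set. Under nearly random selection, its mean is therefore $-\gamma+o(1)$ as $\epsilon_0\to0$, uniformly in the state. This proves the claims for

$$V^1=\log\sigma+G(p)+\tfrac12\Lambda(e_1).$$

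*The thickness.* For $j\ge2$, set

$$V^j=\tfrac12\min_\beta\Lambda(e_j-\beta e_1)-\tfrac12\Lambda(e_1).$$

Only the drift needs proof. Let $v=e_j-\beta e_1$ attain the minimum. Choose a unit vector $w$ with $|w^\top u|\ge1/2$ and $|w^\top u_v|\ge1/2$. Subtract from $v$ a multiple of $e_1$ to obtain $\hat v$ with $w^\top S^\top\hat v=0$. Then $\hat v^\top C\hat v\le9\,v^\top Cv$.

Let $\mathcal A$ be the event that all $z^i$ lie within distance one of $Bw$. On $\mathcal A$, for large $B$ and whatever the ranking, $\rho_{\hat v}\le c$ and $\rho_v\ge B^2/c$. Fix $B$ so that $\Lambda'(\hat v)\le\Lambda'(v)-2$ on $\mathcal A$. Then

$$(V^j)'-V^j\le\tfrac12\big(\Lambda'(v)-\Lambda(v)\big)-\tfrac12\big(\Lambda'(e_1)-\Lambda(e_1)\big)-\mathbf 1_{\mathcal A}.$$

The right-hand side has mean $o(1)-\mathbb P(\mathcal A)$, and $\mathbb P(\mathcal A)$ is a positive constant. ■

We apply this to the black-box method of [4, Algorithm 2.1 and Subsection 2.1]. That method keeps its own iterate $\hat x_k$ and step size $\hat\sigma_k$. It ranks the points $\hat x_k+\hat\sigma_kd_k^i$, giving infeasible ones the value $+\infty$. It moves to the weighted mean of the best $\mu$ only if that mean is feasible and decreases $f$ sufficiently.

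We take for $d_k^i$ the vector $C_k^{1/2}z_k^i$, with its norm clipped to $[d_{\min},d_{\max}]\subset(0,\infty)$. Ties are broken by index, and $C_k$ is updated from the ranked $z_k^i$ as in Algorithm 2.1.

**Theorem 3.1** *Suppose that no sum $\sum_i\pm\omega_i$ vanishes (as is the case when $\omega_1>1/2$). For every $\eta>0$ there are a full-dimensional simplex $\Omega$ and a nonconstant linear $f$ with the following property. The method just described, started at a vertex $\hat x_0$ that maximizes $f$, has $\hat x_k=\hat x_0$ for all $k$ with probability at least $1-\eta$.*

**Proof.** Consider first the run that always ranks by index, so that selection is random. By Lemma 3.1, its proof, and the strong law for martingales, $D_k$ and $(C_k)_{11}$ almost surely tend to zero geometrically. By the Borel–Cantelli lemma, eventually $N_k\le k$ and $|u_k^\top z_k^i|\ge k^{-2}$.

Hence, by (3) and (4), $b_k\to b_\infty$, and the $d_k^i$ accumulate only at $\pm d_{\min}b_\infty/\|b_\infty\|$. By the condition on the weights, the normalized means $\sum\omega_id_k^i/\|\sum\omega_id_k^i\|$ accumulate only at $\pm b_\infty/\|b_\infty\|$.

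Now $[b_\infty]_1=1$, and almost surely no direction or mean has a vanishing first component. So all of them stay at a positive angle from $e_2$. With probability at least $1-\eta$, they all avoid a sufficiently narrow fixed cone around $e_2$.

Let $\Omega$ be a simplex in this cone with vertex $\hat x_0=0$, and let $f(x)=-[x]_2$. On the event above, induction shows that all offspring and trial points are infeasible, so that the ranking is indeed by index. ■

The theorem does not cover the variants in [4] that add positive generators or project onto $\Omega$.

## 4 Convergence to non-stationary points

We now reproduce random selection by a function of the form $h([x]_1)+[x]_2$. Along a line of direction $b$, the algorithm sees the function $\varphi(t)=h(t)+[b]_2t$. We design $h$ so that $\varphi$ looks like noise at most of the scales that are visited.

### 4.1 Asymptotic results when the function is Lipschitz continuous

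**Definition 4.1** *A run follows $\varphi:\mathbb R\to\mathbb R$ with error $\iota$ if, at every iteration, the offspring are ranked by numbers within $\iota s_kN_k$ of $\varphi(t_k^i)$, and $\|u_{k+1}-u_k\|\le\iota N_k$.*

Let $\varphi$ be Lipschitz, let $E\subset\mathbb R$ be closed and nonempty, and let $a>0$. Consider the following property.

**(T1)** On each component of $\mathbb R\setminus E$, the function $\varphi$ is monotone and $|\varphi'|\ge a$ almost everywhere.

Set $H=\log(1+\operatorname{dist}(t,E)/s)+\|p\|$. A state is *regular* if $H\le B_0$, where $B_0$ is given by the next lemma.

**Lemma 4.1** *There are $B_0\ge2$ and $\iota_0\in(0,1)$ with the following property. If (T1) holds and a run follows $\varphi$ with error $\iota_0\min\{1,a\}$, then its first regular time $T$ satisfies $\mathbb ET^2\le c(1+H_0)^2$.*

**Proof.** By (4), $H'-H\le cN-c_\sigma\|p\|$. Fix $B$ such that $cN-c_\sigma B$ has mean at most $-1$.

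Suppose that $\|p_0\|\le B$. We always have

$$\log\frac{s_m}{s_0}\ge\sum_{k<m}\Big[\frac{c_\sigma}{d_\sigma}\Big(\frac{\|p_{k+1}\|}{\chi_n}-1\Big)+\frac12\log u_k^\top K(Z_k)u_k\Big].\tag{6}$$

Consider first the ideal case, in which $u_k=u_0$ and the samples are ranked by $\pm u_0^\top z$ with a fixed sign. Then $(\mathbb Eu_0^\top p_k)^2\to(2-c_\sigma)\bar\zeta^2/c_\sigma$, and the part of $p_k$ orthogonal to $u_0$ tends to a standard Gaussian vector. We have $\chi_n^2\le n$, and $\chi_{n-1}^2\ge n-2$ by the Gaussian Poincaré inequality. By Jensen's inequality, the right-hand side of (6) has mean at least $m\Gamma/2$ for large $m$. Fix such an $m$ with $m\Gamma/2\ge2+\mathbb EN/c_\sigma$.

Now let $H_0>B_0$. As $B_0\to\infty$ and $\iota_0\to0$, the following hold with probability tending to one, uniformly in the state:

- The offspring of the next $m$ iterations fall in one component of $\mathbb R\setminus E$.
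- The rankings are the ideal ones, and $u_k=u_0+o(1)$.
- The first term of $H$ changes by $-\log(s_m/s_0)+o(1)$.

All the quantities involved are bounded by $cm(B+\sum_{k<m}N_k)$. Also $\mathbb E\|p_m\|\le\|p_0\|+\mathbb EN/c_\sigma$. Hence $\mathbb E(H_m-H_0)\le-1$ for suitable $B_0$ and $\iota_0$.

From a nonregular state, advance one iteration if $\|p\|>B$, and $m$ iterations otherwise. The change in $H$ is bounded above by a variable of mean at most $-1$ with uniformly bounded exponential moments. For small $\epsilon$, the mean of $e^{\epsilon H}$ therefore contracts by $e^{-\epsilon/2}$. Thus $\mathbb P(T>jm)\le e^{\epsilon(H_0-j/2)}$, which gives the result. ■

We next define the noise. Fix $\theta\in(0,1/4)$ and call $[0,1]$ a *cell*. Split every cell, from left to right, in the proportions

$$\frac{1-\theta}2,\quad\frac\theta3,\quad\frac\theta3,\quad\frac\theta3,\quad\frac{1-\theta}2.$$

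The first and fifth parts are its *outer* children, and the third is its *inner* child. All three are again cells. The interiors of the other two parts are *ramps*, and the ramps together have full measure.

Define the Lipschitz function $F$ by $F(0)=0$, with slope $+1$ on every left ramp and $-1$ on every right ramp. For an interval $Q=[v,v+|Q|]$, let $F_Q(t)=|Q|F((t-v)/|Q|)$, and let $E_Q$ be the complement in $Q$ of its ramps. This is a null Cantor set containing the endpoints and the midpoint of $Q$. On every cell $P$ of $Q$, the difference $F_Q-F_P$ is constant.

**Lemma 4.2** *There is $\bar s\in(0,1)$ such that the following hold for every $L\ge1$, all sufficiently small $\theta$, and then all sufficiently small $\delta>0$.*

*(a) Let $t\in[1/3,2/3]$ and $1/L\le s\le\bar s$. Suppose that, whenever all $t^i$ lie in $[0,1]$, the offspring are ranked by numbers within $3\delta N$ of $F(t^i)$. Then selection is nearly random.*

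*(b) No function within $3\delta$ of $F$ is monotone on a subinterval of length $1/L$.*

**Proof.** Passing $m$ times to outer children gives $2^m$ cells. They have equal length, at most $2^{-m}$, and total length $(1-\theta)^m$. The restrictions of $F$ to them are translates of each other.

Take $\bar s$ small, then $m$ large in terms of $L$, and then $\theta$ small. The law of $t^i$ is then close in total variation to a mixture of uniform laws on these cells. Under such a mixture, the cell $I_i$ and the position $v_i$ within it are independent. The permutation $\varsigma$ that sorts the values of $F$ depends only on the positions. Thus $(I_{\varsigma(i)},v_i)_i$ is again an i.i.d. sample, and it differs from the ranked sample $(I_{\varsigma(i)},v_{\varsigma(i)})_i$ by at most $2^{-m}$ in each entry.

This changes each $u^\top\tilde z^i$ by at most $L2^{-m}$. The components orthogonal to $u$ play no role in this ranking. Since $F$ has null level sets and the density of $t^i$ is at most $L$, the errors $3\delta N$ alter the ranking with a probability that tends to zero with $\delta$. The law of $\|Z\|$ is fixed, so the exceptional events contribute little to the Wasserstein distance. This proves (a).

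Every interval of length $1/L$ contains one of the $2^m$ cells. On that cell, $F$ rises and falls by more than $6\delta$ when $\delta$ is small. This proves (b). ■

**Definition 4.2** *The pair $(\varphi,E)$ is $(a,w)$-trapping if it satisfies (T1) and the following holds for some window $[r_0,wr_0)$.*

**(T2)** *For each $t\in E$ and each $r>0$ outside the window, there are $\alpha\ge a$ and an interval $Q\subset[t-4r,t+4r]$, with endpoints in $E$ and $r/3\le|Q|\le r$, on which $\varphi-\alpha F_Q$ oscillates by at most $2\delta\alpha|Q|$.*

We take $\delta<1/3$ and write $\iota(a)=\iota_0\min\{1,\delta a\}$. It is essential below that the constants do not depend on the position $r_0$ of the window.

**Proposition 4.1** *The following holds for all sufficiently small $\theta$ and then all sufficiently small $\delta$. Let a run with $H_0\le B$ follow an $(a,w)$-trapping pair with error $\iota(a)$. For each $\eta>0$ there is $A=A(\eta,B,w)$, independent of $\theta$, $\delta$, and $a$, such that:*

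*(a) With probability at least $1-\eta$, $\ \sum_ks_kN_k\le As_0$ and $\sum_kD_kN_k\le AD_0$.*

*(b) Almost surely, infinitely many states are regular and $t_k$ converges to a point of $E$. The law of this limit has no atoms.*

*(c) For each $r\le s_0$, with probability at least $1-\eta$, one has $s_k\ge r/A$ up to and including the first regular time at which $s_k\le r$.*

**Proof.** After the first regular time, we divide the run into cycles, each of which starts and ends at a regular state.

*Ordinary cycles.* Suppose that the cycle starts with $s$ outside the window. Apply (T2) with $r=s$ at the point of $E$ nearest to $t$, obtaining $Q$. Say that a state is *inside* if its $t$ lies in the middle third of $Q$ and $|Q|/L\le s\le\bar s|Q|$. By Lemma 4.2 and (T1), at such a state selection is nearly random and $\operatorname{dist}(t,E)\le s$.

The cycle has three phases:

1. Perform $m$ iterations.
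2. Continue while the state is inside, for at most $M$ iterations.
3. Wait for a regular state.

Here $m$ and $\pi_0$ come from Lemma 2.2, with the midpoint of $Q$ as target and a small $\xi$.

Suppose that the event of Lemma 2.2 occurs. By Lemmas 2.1 and 3.1, with conditional probability at least $1/2$, both $s_k$ and the distance from $t_k$ to the midpoint remain below $c\xi|Q|$ through the end of the second phase. This $c$ is independent of $M$ and $L$. Fix $\xi$ with $c\xi<\min\{\bar s,1/6\}$. By (4), $s_k$ cannot fall below $|Q|/L$ during the second phase if $L$ is large in terms of $m+M$. So this phase lasts $M$ iterations with probability at least $\pi_0/2$.

If the second phase is empty, the third starts with $H\le B_0+c\sum_{k<m}N_k$, counting time from the start of the cycle. Otherwise the preceding state was inside, and (4) gives $H\le B_0+c\max_{k<m+M}N_k$. The mean of this maximum is at most $c\sqrt{m+M}$.

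By Lemmas 3.1 and 4.1 and Wald's identity, the mean change in each $V^j$ over the cycle is at most

$$cm+c\sqrt{m+M}-\gamma_0\pi_0M/2.$$

Fix $M$ so that this is at most $-1$. Then fix $L$, and take $\theta$ and $\delta$ as in Lemma 4.2.

The length of the cycle has a bounded second moment, and hence so does the sum of the $N_k$ over it. Apply Lemma 2.1 to each $V^j$, taking for $Y$ a multiple of this sum. This proves (a) for any string of consecutive ordinary cycles. Let $A_1$ be the resulting constant for $\eta=1/2$.

*Exceptional cycles.* If $s$ is in the window, use Lemma 2.2 with the nearest point of $E$ as target and $\xi=1/(2wA_1)$. The cycle consists of the corresponding iterations, followed by the wait for a regular state. Its length has a second moment bounded in terms of $w$. From now on constants may depend on $w$.

With probability bounded below, such a cycle ends with $s<r_0/A_1$ and is followed by ordinary cycles only. The number of exceptional cycles is thus dominated by a geometric variable. The initial wait, each exceptional cycle, and each string of ordinary cycles satisfy (a) relative to their own starting values. They also multiply $s$ and $D$ by factors that are uniformly bounded in probability. This proves (a).

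*Proof of (b).* By (a), $s_k\to0$ and $t_k$ converges almost surely. The limit is in $E$ because regular states recur.

Fix $t^\circ\in\mathbb R$. At a regular state with $s$ outside the window, (T2) provides a point of $E$ within $cs$ of $t$ and at distance at least $s/6$ from $t^\circ$. By Lemma 2.2 and (a), the limit lies within $s/12$ of this point with conditional probability bounded below. Such states occur at arbitrarily late times. By Lévy's zero-one law, the limit almost surely differs from $t^\circ$.

*Proof of (c).* Suppose that a cycle starts with $\log s$ in a given unit interval. By (a), with probability at least $1/2$, at most $c$ later cycles do so. Hence the expected number of such cycles is bounded.

By (4), a cycle starting at $s\ge e^jr$ reaches values below $r/A$ only if its length is at least $(j+\log A)/c$. This has probability at most $c(j+\log A)^{-2}$. The sum over $j\ge0$ tends to zero as $A\to\infty$. The initial wait is handled by Lemma 4.1. ■

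A *trap* of a function is an interval $Q$ on which the function equals $\text{const}+\beta t+\alpha F_Q(t)$. We call $\beta$ its *slope* and $\alpha>0$ its *size*. The trap is *live* if $|\beta|<\delta\alpha$.

A trap extends to the whole line: regard $Q$ as the inner child of a larger cell, and repeat. An *$\ell$-cell* is a maximal cell of length at most $\ell$, so its length exceeds $\theta\ell/3$.

**Lemma 4.3** *Let $\varphi_0$ be an extended live trap of size $\alpha$. Together with its Cantor set, it is $(\alpha/2,1)$-trapping.*

*Let $M\ge1$ and $a\le\alpha/2$. Let $\varphi$ be Lipschitz, equal to $\varphi_0$ outside the $\ell$-cells, and such that $|\varphi-\varphi_0|\le M\alpha\ell$. Suppose that each $\ell$-cell contains finitely many disjoint live traps of $\varphi$, including one at each end, of size at least $2a$ and length at least $\ell/M$. Suppose also that $\varphi$ is monotone with $|\varphi'|\ge a$ between consecutive ones. Then $\varphi$, together with the union of their Cantor sets, is $(a,w)$-trapping, where $w$ depends only on $M$ and $\delta$.*

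**Proof.** Property (T1) is clear in both cases.

For $\varphi_0$, take the $r$-cell containing $t$. If it is an outer child, it serves as $Q$ in (T2). Otherwise, start from its left sibling and pass to right outer children until the length is at most $r$. The resulting cell has length at least $r/3$ and lies within $3r$ of $t$.

For $\varphi$ and $r<\ell/M$, use the same argument within the trap containing $t$. For $r\ge6M\ell/\delta$, use the cell found for $\varphi_0$ at an endpoint of the $\ell$-cell containing $t$. The endpoints of that cell are endpoints of $\ell$-cells, and $\varphi-\varphi_0$ oscillates on it by at most $2M\alpha\ell\le\delta\alpha|Q|$. ■

The next lemma transfers Proposition 4.1 to the algorithm.

**Lemma 4.4** *Let $(\varphi,E)$ be $(a,w)$-trapping. Start Algorithm 2.1 at a state with $H_0\le B$ and $D_0\le\iota(a)/(cA)$, where $A=A(\eta,B,w)$ and $c$ is large enough. Suppose that, on the ball of center $x_0$ and radius $cAs_0\|b_0\|$,*

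$$f(x)=\text{const}+\varphi([x]_1)+[x]_2-[b_0]_2[x]_1+R(x).$$

*There is a run that follows $\varphi$ with error $\iota(a)$ and has the following properties on the event in Proposition 4.1(a). Its offspring stay in the ball, and $\|b_k-b_0\|\le cAD_0$. It coincides with the algorithm until the first iteration, if any, at which some $|R(y_k^i)|$ exceeds $\iota(a)s_k/2$.*

**Proof.** Let the run copy the algorithm until an iteration would violate Definition 4.1. From that iteration on, rank by $\varphi$ and choose the square roots so that $u$ stays fixed.

On the stated event, (3) and (4) give the bounds on $b_k$ and on the offspring. Up to a term common to all offspring,

$$|f(y_k^i)-\varphi(t_k^i)|\le s_k(\|b_k-b_0\|+D_k)N_k+|R(y_k^i)|.$$

Together with (5), this shows that no violation occurs before the stated iteration. ■

### 4.2 Asymptotic results when the function is continuously differentiable

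To make $h'$ continuous, the sizes of the traps must tend to zero. Their slopes must then approach $-[b_\infty]_2$, which is random. We therefore offer the algorithm smaller traps with many different slopes, each placed behind a filter that it is unlikely to pass unless the slope is suitable.

Fix $\theta$ and $\delta$ as in Proposition 4.1, and fix the law of the initial state. Consider the objective functions

$$f_h(x)=\bar f(x)+\psi(x)h([x]_1),$$

where $\bar f$ and $\psi$ are fixed $C^1$ functions, with $\psi=1$ and $\bar f=\text{const}+[x]_2$ on an open set $U$. All runs use the same initial state and the same samples.

Call $h$ *admissible* if it is continuous, has compact support, and consists of finitely many affine pieces and traps. The run on $f_h$ is *captured* by a trap $Q$ of $h$, of slope $\beta$ and size $\alpha$, if:

- $\sum s_kN_k$ and $\sum D_kN_k$ are finite, and infinitely many states are regular for $E_Q$;
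- the common limit $x_*$ of the means and offspring lies in $U$, with $[x_*]_1$ interior to $Q$;
- the *tilt* $\tau_k=\beta+[b_k]_2$ has a limit satisfying $|\tau_\infty|<\delta\alpha$.

Suppose that all traps of $h$ have size $\alpha$ (*old* traps) or $\alpha/2$ (*new* traps). Let $P_{\rm old}(h)$ and $P_{\rm new}(h)$ be the corresponding probabilities of capture.

Set $\hat\alpha=\delta\alpha/8$, and take $|\nu|\le\delta\alpha$ and small $\ell,\varrho>0$. In every $\ell$-cell of every old trap, of slope $\beta$ say, replace $h$ by a *gate*. A gate is continuous and has seven pieces of equal length:

| Pieces | Type | Slope | Size |
|---|---|---|---|
| 1, 5, 7 | old trap | $\beta$ | $\alpha$ |
| 2, 4 | affine | $\beta+\nu$ | |
| 3 | trap, called the *filter* | $\beta+\nu$ | $\hat\alpha$ |
| 6 | affine | $\beta-3\nu$ | |

The values at the ends of the cell are unchanged. Finally, on every $\varrho\ell$-cell of every filter, raise the size from $\hat\alpha$ to $\alpha/2$. This creates new traps of slope $\beta+\nu$. The resulting function $h^+$ is admissible and has only old and new traps.

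**Lemma 4.5** *There is $\pi_*>0$, depending on $\alpha$ but not otherwise on $h$, with the following property. For every $\eta>0$ and every integer $m$, one can choose $\nu,\varrho,\ell$ so that*

$$P_{\rm new}(h^+)\ge P_{\rm new}(h)+\pi_*P_{\rm old}(h)-\eta\tag{7}$$

*and, outside an event of probability $\eta$:*

*(i) no $t_k^i$ with $k\le m$ lies in a gate;*

*(ii) if the run on $f_h$ is captured, then so is the run on $f_{h^+}$, and corresponding offspring are within $\eta$ of each other at all iterations.*

**Proof.** We may discard finitely many events of arbitrarily small probability.

*Choice of the constants.* Cover $[-\delta\alpha,\delta\alpha]$ by $J=\lceil32/\delta\rceil$ subintervals of length $\delta\hat\alpha/2$. For one of them, capture by an old trap with $\tau_\infty$ in that subinterval has probability at least $P_{\rm old}(h)/J$. Choose $-\nu$ in it so that none of

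$$-\nu,\qquad-\nu\pm\hat\alpha,\qquad3\nu\tag{8}$$

is an atom of $\tau_\infty$. This excludes only countably many choices.

Choose a small $a>0$. After discarding an event, capture by an old trap $Q$ implies the following: $\tau_\infty$ is at distance at least $2a$ from the numbers (8) and from $\pm\delta\alpha$; $\|b_\infty\|\le1/a$; and the ball of center $x_*$ and radius $2a$ lies in $U\cap\{[x]_1\in Q\}$.

Next choose $\varrho$, as specified in Case 2 below and independently of $\ell$.

Then choose a large $k_0\ge m$, and let $T$ be the first time after $k_0$ that is regular for the Cantor set of an old trap. After discarding an event, every captured run has all its offspring from time $k_0$ on in its trap. For runs captured by old traps, $T$ is finite, and $s_T$, $D_T$, $\|b_T-b_\infty\|$, and the later distances to $x_*$ are as small as we wish.

Finally choose $\ell$. As $\ell\to0$, the union of the gates decreases to a null set, which the $t_k^i$ almost surely avoid. So we may assume that (i) holds. We may also assume that runs captured by new traps never meet a gate, since they sample old traps only finitely often. For runs captured by old traps, we may assume that no gate is met before $T$ and that $\ell/s_T$ is as small as we wish.

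Now condition on a state at time $T$ with the properties just obtained. Let $\varphi(t)=h^+(t)+[b_T]_2t$ on the old trap of $h$ that contains $t_T$. Extend it to $\mathbb R$ by placing gates in all $\ell$-cells of the extended trap. For each set $E$ used below at time $T$, we have $H_T\le B_0+1$. The constants $A$ and $\iota$ do not depend on $\ell$ or $k_0$, so the smallness conditions of Lemma 4.4 can all be met.

*Case 1: $|\tau_T+\nu|\le2\hat\alpha$.* Both the old and the new traps in the gates are live for $\varphi$, since $2\hat\alpha<\delta\alpha/2$. By the choice of $a$, all affine pieces have slope at least $a$ in absolute value. Lemma 4.3 shows that $\varphi$ is trapping, with $w$ depending on $\varrho$ but not on $\ell$.

By Lemma 4.4 with $R=0$ and Proposition 4.1(b), with probability close to one the run stays near $x_T$ and converges in the interior of one of these traps. The vector $b_k$ moves arbitrarily little, so the run is captured.

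*Case 2: $|\tau_T+\nu|>2\hat\alpha$.* Let $\varphi_1$ be $\varphi$ as it was before the new traps were inserted in the filters. On pieces 2–4 of each gate, $\varphi_1$ is monotone with $|\varphi_1'|\ge\hat\alpha$. So $\varphi_1$, together with the Cantor sets of pieces 1, 5, and 7, is $(a,w)$-trapping, with $w$ independent of $\varrho$ and $\ell$.

The remainder $R=\varphi-\varphi_1$ is at most $\alpha\varrho\ell$ in absolute value. It vanishes outside the filters, which lie at distance at least $\theta\ell/21$ from $E$.

Let $A$ correspond to a small failure probability, and set $r=\theta\ell/(22(A+e^{B_0}))$. Choose $\varrho$ so that

$$\alpha\varrho\ell\le\iota(a)\,r/(2A).$$

This condition does not involve $\ell$. By Proposition 4.1(c), with probability close to one, $|R|\le\iota(a)s_k/2$ until a regular state with $s_k\le r$ is reached. From that state on, by Proposition 4.1(a), with probability close to one no offspring enters a filter. By Lemma 4.4, the run then stays near $x_T$ and is captured by an old trap.

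The two cases prove (ii).

*The gain.* Suppose that $|\tau_T+\nu|\le3\delta\hat\alpha/4$. We bound from below the probability of capture by a new trap, using only constants that are independent of $a$, $\varrho$, and $\ell$.

The function $\varphi$ is within $2\alpha\ell$ of the extended old trap without gates, which is $(\alpha/2,1)$-trapping. Apply Lemma 4.4 and Proposition 4.1(c) to that trap, with $A=A(1/4,B_0+1,1)$ and $r=4A\alpha\ell/\iota(\alpha/2)$. With probability at least $1/2$, the run reaches a regular state with $r/A\le s\le r$.

The midpoint of some filter is then within a bounded multiple of $s$ from $t$. By Lemma 2.2, with probability bounded below, the run moves to within one $s$ of this midpoint, with $\|p\|\le1$ and with $s/\ell$ below any prescribed constant. Meanwhile $D$ and $\|b-b_T\|$ remain at most a bounded multiple of $D_T$.

The filter is live for the current tilt. Extend it to the line, with new traps in all its $\varrho\ell$-cells. By Lemma 4.3 it is $(\hat\alpha/2,w)$-trapping, with $w$ independent of $\varrho$ and $\ell$. By Lemma 4.4, with probability at least $1/2$ the run never leaves the filter and is captured by a new trap.

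The product of these three lower bounds, divided by $J$, is a constant $\pi_*$ for which (7) holds. ■

**Proposition 4.2** *Let $h_0$ equal $\alpha F_Q$ on $Q$ and zero elsewhere. Suppose that the run on $f_{h_0}$ is captured with probability $P$. For every $\eta>0$ there is $h\in C^1(\mathbb R)$, with $|h'|\le2\alpha$ and support arbitrarily close to $Q$, such that the following holds. With probability at least $P-\eta$, the means and all offspring of the run on $f_h$ converge to a common point of the closure of $U$.*

**Proof.** We proceed in stages, with summable tolerances. Stage $j$ starts from a function $h_j$ whose traps have size $\alpha_j=2^{-j}\alpha$.

Apply Lemma 4.5 repeatedly. Since $P_{\rm new}\le1$, inequality (7) shows that $P_{\rm old}$ is as small as we wish after finitely many steps. Discard the runs still captured by old traps. Then make the function affine on the $\ell$-cells of those traps. For small $\ell$ this affects the other captured runs with arbitrarily small probability, as in the proof of Lemma 4.5. The result is $h_{j+1}$.

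Let $\bar h_j$ be $h_j$ with every trap replaced by its affine part, so that $\bar h_0=0$. The function $\bar h_{j+1}-\bar h_j$ is piecewise affine, is supported in $Q$, and is $\alpha_j$-Lipschitz by the definition of a gate. The successive functions thus converge uniformly to

$$h_\infty=\sum_j(\bar h_{j+1}-\bar h_j).$$

A captured run on $f_{h_{j+1}}$ almost surely keeps its $t_k^i$ at a positive distance from the finitely many kinks of the $j$-th term. At the end of stage $j$, choose $r_j>0$ so that this distance exceeds $2r_j$ outside a small event. Require all later tolerances to sum to less than $r_j$. Also require the $m$-th modification, counted over all stages, to satisfy (i) of Lemma 4.5 for that $m$.

With probability at least $P-\eta$, all the successive runs are captured and no discarded event occurs. On this event, the run on $f_{h_\infty}$ agrees with the $m$-th run during its first $m$ iterations. By (ii), its sequence of offspring is a uniform limit of convergent sequences, and hence converges. Its $t_k^i$ stay at distance more than $r_j$ from the kinks of the $j$-th term.

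Convolve the $j$-th term with a smooth even probability density supported in $(-r_j,r_j)$. This preserves its Lipschitz constant and changes it only within $r_j$ of its kinks. The sum $h$ of the smoothed terms is $C^1$, with $|h'|\le\sum\alpha_j=2\alpha$. On the event above, the runs on $f_h$ and $f_{h_\infty}$ coincide. ■

We can now prove the main result.

**Theorem 4.1** *Let $n\ge2$, and let Assumptions 2.1 and 2.2 hold. Let the initial state be fixed, or random with any given law. For every $\eta>0$ there is a coercive $f\in C^1(\mathbb R^n)$, whose only stationary point is its global minimizer, with the following property. With probability at least $1-\eta$, the means and all offspring of Algorithm 2.1 converge to a common point $x_*$ with $\|\nabla f(x_*)\|\ge1$.*

**Proof.** We again discard events of small probability, and may assume that the initial state lies in a compact set. We first work with $\bar f=[x]_2$, $\psi=1$, and $U=\mathbb R^n$.

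By (4), there is $B$ such that $\|p_k\|\le B-1$ with probability close to one, for each $k$ and every run. Let $A$ be the constant of Proposition 4.1 for this $B$, for $w=1$, and for a small failure probability. By Lemma 3.1 and Chebyshev's inequality, there is $k_0$ such that $k_0$ iterations of nearly random selection give $D_{k_0}\le\iota_0/(cA)$, outside a small event.

Whatever the rankings, outside a small event the states up to time $k_0$ lie in a fixed compact set. Choose $Q$ so large that, on this set, $t$ lies in the middle third of $Q$, $s\le\bar s|Q|$, and the ball of Lemma 4.4 projects into the interior of $Q$. Choose $L$ so that $s\ge|Q|/L$ there. Then choose $\theta$ and $\delta$ to satisfy both Lemma 4.2 for this $L$ and Proposition 4.1. This order is legitimate because $A$ does not depend on $\theta$ or $\delta$.

Take $h_0=\alpha F_Q$. Choose $\alpha$ so large that $\iota(\alpha/2)=\iota_0$ and that $\|b\|+D+1<\delta\alpha$ on the compact set. By (3), the term $[x]_2$ is then within the error allowed in Lemma 4.2, so selection is nearly random up to time $k_0$. Part (b) of that lemma gives $H_{k_0}\le B$. By Lemmas 4.3 and 4.4 and Proposition 4.1(b), the run is captured with probability close to one.

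Proposition 4.2 now gives a compactly supported $h\in C^1$ such that the run on $h([x]_1)+[x]_2$ converges with probability at least $1-\eta/2$. With probability at least $1-\eta$, it converges and all its offspring lie in a fixed closed ball $\mathcal B$.

For large $\bar R$, there is a smooth $\psi$ that equals one near $\mathcal B$, is supported in $\{\|x\|<\bar R\}$, and satisfies $\|\nabla\psi\|\sup|h|<1$. Set

$$f(x)=[x]_2+\psi(x)h([x]_1)+\max\{0,\|x\|-\bar R\}^2.$$

This function is coercive. Its derivative along $e_2$ is positive for $\|x\|\le\bar R$ and equals one on $\mathcal B$. Its only stationary point is $-(\bar R+\frac12)e_2$. Runs whose offspring stay in $\mathcal B$ are unchanged. ■

The same conclusion holds for problem (1) whenever $\mathcal B$ lies in the interior of $\Omega$, for instance when $\Omega$ is a large box. The extreme barrier, projection, and resampling are then never activated on the event considered.

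The function just built has large oscillations of the gradient. They are not needed if we ask only for a positive probability of failure.

**Theorem 4.2** *Let $K$ be given by (2), let Assumption 2.2 hold, and fix the initial state. Let $f_0\in C^1(\mathbb R^n)$ satisfy $\nabla f_0(x_0)\ne0$. For every $\epsilon>0$ there is $f\in C^1(\mathbb R^n)$, with $\sup\|\nabla f-\nabla f_0\|\le\epsilon$ and $f=f_0$ for $\|x-x_0\|\ge\epsilon$, on which Algorithm 2.1 converges to a non-stationary point with positive probability.*

**Proof.** By invariance, assume that $x_0=0$, $\nabla f_0(0)=e_2$, and $\epsilon<1$. For small $r$, a cutoff gives a function $\bar f$ that equals $f_0(0)+[x]_2$ on $U=\{\|x\|<r\}$, equals $f_0$ for $\|x\|\ge2r$, and has gradient within $\epsilon/2$ of $\nabla f_0$. Take $\psi=1$ on $U$, vanishing for $\|x\|\ge2r$, with $\|\nabla\psi\|\le2/r$.

Consider the deterministic path on which all $z_k^i$ equal $\xi\,C_k^{-1/2}e_1/\|C_k^{-1/2}e_1\|$, for a small $\xi>0$. Then $x_k$ and $q_k$ are nonnegative multiples of $e_1$. At each iteration, all entries of $C$ except $C_{11}$ are multiplied by $1-c_1-c_\mu$. The Schur complement $1/(C^{-1})_{11}\le C_{11}$ is multiplied by at least $1-c_1-c_\mu+\xi^2/c$. Hence $D_k\to0$ and $b_k\to e_1$.

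The path $p_k$ is bounded, and $\sigma_k$ decays geometrically, uniformly for small $\xi$. The quantity $C_{11}+a[q]_1^2$ from the proof of Lemma 3.1 grows by a factor of at most $1+c\xi$ per iteration. So, for small $\xi$, we have $s_k\to0$ and $\|x_k\|<r/2$ for all $k$.

Fix a small $\alpha$, then a large $k$, and let $Q$ have length $r$ and midpoint $t_k$. With positive probability, all samples up to time $k$ are close to those of this path, and the state is then close to its state whatever the rankings. By Lemmas 4.3 and 4.4 and Proposition 4.1(b), the run with $h_0=\alpha F_Q$ is captured with positive probability.

Apply Proposition 4.2 and take $f=f_h$. The gradient of $\psi(x)h([x]_1)$ is at most $c\alpha\le\epsilon/2$ in norm, and the derivative of $f$ along $e_2$ equals one on the closure of $U$. ■

## 5 Default parameter choices

The defaults in the 2011 version of [11], on which the implementation in [4] is based, are $\lambda=4+\lfloor3\log n\rfloor$, $\mu=\lfloor\lambda/2\rfloor$, $\omega_i\propto\log\frac{\lambda+1}{2i}$, and

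$$c_\sigma=\frac{\mu_w+2}{n+\mu_w+5},\quad d_\sigma=1+c_\sigma,\quad c_1=\frac2{(n+1.3)^2+\mu_w},\quad c_\mu=\frac{2(\mu_w-2+1/\mu_w)}{(n+2)^2+\mu_w}.$$

The formulas for $d_\sigma$ and $c_\mu$ take this form because $\mu_w\le\mu\le n+1$. The value of $c_c$ is immaterial here.

**Proposition 5.1** *With these choices and the update (2), Assumption 2.2 holds for every $n\ge2$. It continues to hold if $c_1$ and $c_\mu$ are decreased.*

**Proof.** For $\lambda=6,7,8$, one has $\mu_w\approx2.03,\ 2.25,\ 2.60$. For $\lambda\ge9$, one has $\omega_1\le\omega_2+\omega_3+\omega_4$, and so $\mu_w\ge1/\omega_1\ge2$.

Write $\bar\zeta^2=\mu_w\bar e^2$, where $\bar e$ is the weighted mean of the $\mu$ largest expected Gaussian order statistics. Using $\mu_w\ge2$, we obtain

$$\frac{2-c_\sigma}{c_\sigma}\bar\zeta^2\ge(n+5)\bar e^2,\qquad-\frac12\log(1-c_1-c_\mu)\le\frac{\mu_w-1/2}{(n+1.3)^2-\mu_w+1}.$$

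Also $c_\sigma/d_\sigma=(\mu_w+2)/(n+2\mu_w+7)$. The ratio of the second bound to $c_\sigma/d_\sigma$ increases with $\mu_w$. Since $K_{11}\ge1-c_1-c_\mu$ and $\mu_w\le n+1$, it suffices to check that

$$\sqrt{1+\frac{(n+5)\bar e^2-2}{n}}-1>\frac{3(n+1/2)}{n^2+1.6n+1.69}.\tag{9}$$

The right-hand side is less than $3/(n+1.1)$.

For $n\le21$ we have $6\le\lambda\le13$. The tables in [14] give, to three decimals,

$$\bar e=1.006,\ 1.057,\ 1.072,\ 1.104,\ 1.115,\ 1.137,\ 1.145,\ 1.162,$$

respectively. The left-hand side of (9) thus exceeds $\sqrt{2+3/n}-1$. For $n=2,\dots,6$, this exceeds $0.87,\ 0.73,\ 0.65,\ 0.61,\ 0.58$, while the right-hand side is below $0.85,\ 0.68,\ 0.57,\ 0.48,\ 0.42$. For $7\le n\le21$, use $\sqrt2-1>3/8.1$.

For $n\ge22$, split $2\mu$ of the samples into pairs. The sum of the $\mu$ largest samples is at least the sum of the pairwise maxima, each of which has mean $1/\sqrt\pi$. The weights are decreasing, so $\bar e\ge1/\sqrt\pi$. The left-hand side of (9) is then at least $0.139>3/23.1$. ■

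## 6 Conclusions

We have shown that CMA-ES can converge prematurely on a continuously differentiable function with a single stationary point, in every dimension $n\ge2$ and with probability arbitrarily close to one. The proof uses two properties that the method is designed to have. Growth on linear functions returns it to the regions where the ranking looks random, and unbiasedness makes the distribution collapse there. Theorem 3.1 shows that sufficient decrease alone does not remove the difficulty under an extreme barrier, because it leaves the shape of the distribution uncontrolled.

Our results assume exact arithmetic and do not cover the stalling indicator $h_\sigma$, restarts, or an imposed bound on the condition number of $C_k$. We obtain no Lipschitz bound on the gradient of the counterexample. Whether the default algorithm can converge to a non-stationary point of a twice continuously differentiable function is not settled here.
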